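# Variance Penalized Certificates and the Sample Complexity of Convex Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to learn all trade-offs between $k$ convex Lipschitz losses from one sample, in arbitrary dimension. A single weighted sum of the losses can be minimized to accuracy $\epsilon$ with $O(1/\epsilon^2)$ observations, and a union bound over the weights multiplies this by about $k$. We show that the correct factor is $\sqrt k$ for $k\le\epsilon^{-2}$, and $\ln(ek\epsilon^2)/\epsilon$ for larger $k$. Our upper and lower bounds agree up to absolute constants, apart from an iterated logarithm which matters only for very small $k$. The upper bound covers all monotone Lipschitz criteria, convex or not. It rests on confidence bounds which penalize empirical second moments along a chain of affine minorants of the losses. These bounds are one-sided, and we prove that uniformly accurate two-sided estimates do cost a factor $k$ when $k\le\epsilon^{-2}$. We close with an application to stochastic dominance.

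## 1 Introduction

A predictor is usually judged by several losses, and the balance between them is often chosen only after the data have shown what is attainable. A guarantee for one balance, fixed in advance, does not cover such a choice. It calls for a guarantee on the whole Pareto front. In this work we find the price of that guarantee for convex losses.

We first describe the setting and what standard results say about it. Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter at most $1$. The dimension $d$ is arbitrary. The losses $f_1(x,z),\dots,f_k(x,z)$ take values in $[0,1]$ and are convex and $1$-Lipschitz in $x$. We observe $n$ independent copies of a random variable $Z$ with unknown law. The risks are
$$F_j(x)=\mathbb E f_j(x,Z),\qquad F=(F_1,\dots,F_k).$$
For $\mu$ in the probability simplex $\Delta\subset\mathbb R^k$ we write $F_\mu=\sum_j\mu_jF_j$ and $F_\mu^*=\min_{\mathcal X}F_\mu$.

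**Theorem 1 (Stochastic gradient descent [5, 22]).** *Fix $\mu\in\Delta$. With probability at least $1-\delta$, the averaged iterate $\hat x$ of projected stochastic gradient descent satisfies*
$$F_\mu(\hat x)-F_\mu^*\le C\sqrt{\frac{\ln(2/\delta)}{n}}.$$

Applying this to every point of an $\ell_1$-net of $\Delta$ gives a uniform statement.

**Corollary 2.** *With $O\big((k\ln(1/\epsilon)+\ln(1/\delta))/\epsilon^2\big)$ observations one can find points $x(\mu)$ such that, with probability at least $1-\delta$,*
$$F_\mu(x(\mu))\le F_\mu^*+\epsilon\qquad\text{for all }\mu\in\Delta.\tag{1}$$

If each empirical risk converges uniformly on $\mathcal X$, a union bound over the $k$ losses controls every trade-off, and the dependence on $k$ is logarithmic. This is the basis of the generalization bounds of Cortes et al. [6] and of Súkeník and Lampert [19]; see also Wegel et al. [21]. For convex Lipschitz losses, however, uniform convergence can require a sample of size proportional to $d$ [9, 17].

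Dimension-free methods exist for a single min-max or constrained problem [14, 16], but that problem must be chosen before the sample is seen. For the whole front, the dependence on $k$ has to our knowledge remained open between the factor $k$ of Corollary 2 and the factor $\ln k$ needed to estimate $k$ means. We show that neither is correct.

### 1.1 Main results and certified fronts

We will ask for more than (1). An *$\epsilon$-certified front* is a bounded map $\mu\mapsto(x(\mu),U(\mu))\in\mathcal X\times\mathbb R^k$ such that, for all $\mu\in\Delta$,
$$F(x(\mu))\le U(\mu)\quad\text{and}\quad\langle\mu,U(\mu)\rangle\le F_\mu^*+\epsilon.\tag{2}$$
Inequalities between vectors are coordinatewise. Thus every returned point comes with an observable upper bound on each of its risks. Clearly (2) implies (1).

Throughout we assume $0<\epsilon\le1/400$ and $0<\delta\le1/32$, and we put
$$r=\min\{k,\epsilon^{-2}\},\qquad\kappa=\sqrt r\,\ln\frac{ek}{r}.$$
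So $\kappa=\sqrt k$ if $k\le\epsilon^{-2}$, and $\kappa=\ln(ek\epsilon^2)/\epsilon$ otherwise.

**Theorem 3.** *There is an algorithm which returns an $\epsilon$-certified front with probability at least $1-\delta$, provided that*
$$n\ge C\,\frac{\kappa+\ln(1/\delta)+(\ln\ln(1/\epsilon))^2}{\epsilon^2}.$$

The certificates let us pass from weighted sums to general preferences. A *criterion* is a function $\phi:\mathbb R^k\to\mathbb R$ which is nondecreasing in each coordinate and $1$-Lipschitz for the maximum norm. Examples are the largest excess $\max_j(v_j-w_j)$ over a target $w$, the median, and trimmed means. Convexity is not required.

**Corollary 4.** *Under the conditions of Theorem 3 one can find points $x(\phi)$ such that, with probability at least $1-\delta$,*
$$\phi(F(x(\phi)))\le\min_{x\in\mathcal X}\phi(F(x))+\epsilon\qquad\text{for all criteria }\phi.$$

The factor $\kappa$ cannot be improved, even for two much weaker tasks.

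**Theorem 5.** *Let $d\ge k+1$.*

*(i) An algorithm which achieves (1) with probability at least $1-\delta$ on every problem needs $n\ge c(\kappa+\ln(1/\delta))/\epsilon^2$.*

*(ii) For $k\ge65$ there is a single concave criterion $\phi$, depending only on $k$ and $\epsilon$, such that an algorithm which finds an $\epsilon$-minimizer of $\phi\circ F$ with probability at least $1-\delta$ on every problem needs $n\ge c\kappa/\epsilon^2$.*

The sample complexity of the Pareto front is therefore
$$\Theta\!\left(\frac{\kappa+\ln(1/\delta)}{\epsilon^2}\right)$$
whenever $k\ge(\ln\ln(1/\epsilon))^4$ or $\delta\le\epsilon$. In the remaining cases our bounds differ by at most a factor of order $(\ln\ln(1/\epsilon))^2$.

A natural approach would be to train one model for each $\mu$ and then estimate all its risks on held-out data. Our last result shows that accurate estimates of this kind are more expensive than the front itself.

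**Theorem 6.** *Let $k\ge65$ and $d\ge k+1$. Suppose that on every problem, with probability at least $1-\delta$, an algorithm returns points satisfying (1) and estimates satisfying $\|\hat F(\mu)-F(x(\mu))\|_\infty\le\epsilon$ for all $\mu$. Then $n\ge c\,r\ln(ek/r)/\epsilon^2$.*

The square root in Theorem 3 can be explained as follows. A gradient method which samples one loss from $\mu$ at each of $T$ steps reaches accuracy $s=T^{-1/2}$. Up to logarithms, making its analysis uniform in $\mu$ costs an entropy of $\min\{T,k\}$. The average of the tangents along the run is an affine minorant of each loss. Near the optimum the residuals have weighted mean $O(s)$, and since they are nonnegative and bounded, they also have weighted second moment $O(s)$.

A second run of $4T$ steps can subtract these minorants and pay its entropy only on the residuals. In a Bernstein bound the cost is then $s\min\{T,k\}$, which is largest at $T=k$, where it equals $\sqrt k$.

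Only the weighted average of the second moments is small. An individual loss may have a large one, so the certificate $U_j$ measures it from the data and adds it as a penalty. This is a form of the sample variance penalization of Maurer and Pontil [15], in which one minimizes an observable variance-sensitive bound and pays only for the variance of a good competitor.

Several other ingredients are known. Carmon, Livni and Yehudayoff [2] split a convex loss into an affine part and a nonnegative residual to analyze empirical risk minimization for one loss. Averaged tangents are used as lower bounds by Lan, Nemirovski and Shapiro [12]. Our gradient estimates have the form of variance-reduced gradients [10, 11]. Gaussian smoothing for dimension-free concentration follows Catoni and Giulini [3], and changes of measure are combined with chaining by Audibert and Bousquet [1]. The lower bounds adapt a construction of Feldman [9].

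Section 2 contains two deviation inequalities. Theorem 3 and Corollary 4 are proved in Section 3, and Theorems 5 and 6 in Section 4. Section 5 treats a structured family of losses.

### 1.2 Notation

The letters $c,C$ denote positive absolute constants, which may change from line to line. All functions of the data are assumed measurable. We fix a point $x_0\in\mathcal X$ and subgradients $\nabla f_j(x,z)$ of norm at most $1$.

For any family indexed by $j\le k$, a subscript $\mu$ denotes the $\mu$-weighted sum, as in $\nabla f_\mu=\sum_j\mu_j\nabla f_j$. For a function $g$ of $z$, $Pg$ is its expectation and $P_Sg$ is its average over a block $S$ of observations. The argument $z$ is often suppressed. The tangent of $f_j$ at $y$ is
$$\tau_j[y](x,z)=f_j(y,z)+\langle\nabla f_j(y,z),x-y\rangle .$$

## 2 Bernstein bounds for affine functions and changes of measure

We prove two auxiliary results. The first is a Bernstein bound which holds uniformly in $x$, with the second moment evaluated at the same $x$. The cost of uniformity does not depend on the dimension and is not multiplied by the confidence term.

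**Lemma 7.** *Let $\varphi_1,\dots,\varphi_m$ be random affine functions on $\mathbb R^d$, adapted to a filtration, with $\|\nabla\varphi_i\|\le2$ and $|\varphi_i|\le2$ on $\mathcal X$. Let $\mathbb E_i$ denote expectation conditional on the past before step $i$, and let $0<\lambda\le1/8$. Then there is a random variable $\Xi$ with $\mathbb Ee^\Xi\le1$ such that, for all $x\in\mathcal X$,*
$$\frac1m\sum_{i=1}^m\big(\mathbb E_i\varphi_i(x)-\varphi_i(x)\big)\le\frac\lambda m\sum_{i=1}^m\mathbb E_i[\varphi_i(x)^2]+\frac5{\sqrt m}+\frac{\Xi}{\lambda m}.$$

**Proof.** Put $\xi_i=\mathbb E_i\varphi_i-\varphi_i$, and for $y\in\mathbb R^d$ let
$$M(y)=\sum_i\Big(\min\{\lambda\xi_i(y),1\}-\lambda^2\mathbb E_i[\varphi_i(y)^2]\Big).$$
For all real $u$ we have $e^{\min\{u,1\}}\le1+u+u^2$. Since $\mathbb E_i\xi_i(y)=0$ and $\mathbb E_i[\xi_i(y)^2]\le\mathbb E_i[\varphi_i(y)^2]$, successive conditioning gives $\mathbb Ee^{M(y)}\le1$. Define
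$$\Xi=\ln\int e^{M(y)}\,dN(x_0,\sigma^2I)(y).$$
Then $\mathbb Ee^\Xi\le1$. The Donsker–Varadhan inequality gives, for every $x\in\mathcal X$,
$$\int M(y)\,dN(x,\sigma^2I)(y)\le\Xi+\frac1{2\sigma^2}.$$

If $a\le1/2$, then
$$\min\{a+w,1\}\ge a+w-(w-1/2)_+\ge a+w-w^2/2.$$
We use this with $a=\lambda\xi_i(x)\le1/2$ and $w=\lambda\langle\nabla\xi_i,y-x\rangle$. As $\|\nabla\xi_i\|\le4$, the Gaussian average of $\min\{\lambda\xi_i(y),1\}$ is at least $\lambda\xi_i(x)-8\lambda^2\sigma^2$. The Gaussian average of $\mathbb E_i[\varphi_i(y)^2]$ is at most $\mathbb E_i[\varphi_i(x)^2]+4\sigma^2$. Hence
$$\lambda\sum_i\xi_i(x)\le\lambda^2\sum_i\mathbb E_i[\varphi_i(x)^2]+12m\lambda^2\sigma^2+\frac1{2\sigma^2}+\Xi.$$
Take $\sigma^2=1/(5\lambda\sqrt m)$ and divide by $\lambda m$. ∎

The second result replaces the net over $\Delta$. For a family $(Q_\mu)$ of distributions on a finite set $\Omega$, the quantity $\sum_{\omega}\sup_\mu Q_\mu(\omega)$ is its *Shtarkov sum* [18].

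**Lemma 8.** *Suppose the Shtarkov sum is at most $N$, and let $\Xi(\omega)$, $\omega\in\Omega$, be random variables with $\mathbb Ee^{\Xi(\omega)}\le1$. Then with probability at least $1-\delta$,*
$$\sum_\omega Q_\mu(\omega)\,\Xi(\omega)\le\ln(N/\delta)\qquad\text{for all }\mu.$$

**Proof.** By Jensen's inequality, the exponential of the left side is at most $\sum_\omega\sup_\nu Q_\nu(\omega)e^{\Xi(\omega)}$. This variable does not depend on $\mu$ and has mean at most $N$. Apply Markov's inequality. ∎

A family with $N$ members has Shtarkov sum at most $N$. For product distributions, the bounds for the factors multiply. The family $\{\mu^{\otimes T}:\mu\in\Delta\}$ has Shtarkov sum at most $\binom{T+k}{k}$. To see this, group the sequences by their vector of counts. Each $\mu^{\otimes T}$ is constant on a group, so each group contributes at most $1$.

## 3 Certified fronts by variance penalization

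We describe the algorithm with general parameters. Fix integers $1=T_0\le T_1\le\dots\le T_L$ and put $s_l=T_l^{-1/2}$. For use in Section 5 we allow the weights to be rounded. Let $\pi_l:\Delta\to\Delta$ satisfy
$$\|\nabla f_{\pi_l(\mu)}(x,z)-\nabla f_\mu(x,z)\|\le s_l\qquad\text{for all }\mu,x,z,\tag{3}$$
and let $N_l$ bound the Shtarkov sum of $\{\pi_l(\mu)^{\otimes T_l}\}$. For Theorem 3 we take $\pi_l$ to be the identity and $N_l=\binom{T_l+k}{k}$.

Define
$$K=k(L+1)(L+2),\qquad H_i=\ln\frac{KN_1\cdots N_i}{\delta},\qquad\Gamma=\sum_{i=1}^L\Big(5+\sqrt{s_{i-1}H_i}\Big),$$
$$b=\lceil(32\Gamma)^2\rceil,\qquad m_l=bT_l,\qquad\lambda_{l,i}=\sqrt{\frac{H_i}{s_{i-1}m_l}}\quad(1\le i\le l).$$
Both $\lambda_{l,i}s_{i-1}$ and $H_i/(\lambda_{l,i}m_l)$ equal $\sqrt{s_{i-1}H_i/m_l}$. Also $\Gamma/\sqrt{m_l}\le s_l/32$ and $s_{i-1}\ge s_l$. Therefore
$$\sum_{i\le l}\lambda_{l,i}s_{i-1}\le\frac{s_l}{32},\qquad\sum_{i\le l}\lambda_{l,i}\le\frac1{32},\qquad\sum_{i\le l}\Big(\frac5{\sqrt{m_l}}+\frac{H_i}{\lambda_{l,i}m_l}\Big)\le\frac{s_l}{32}.\tag{4}$$

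The sample is divided once into disjoint blocks. Stage $l$ receives a block $S_l$ of size $m_l$ and batches $B_{l,1},\dots,B_{l,T_l}$ of size $b$. One further block $S$ of size $m_L$ is kept for the certificates.

**The stages.** Given $\mu$, set $a_j^0=0$ for all $j$. Stage $l=1,\dots,L$ starts at $x_{l,1}=x_0$. At step $t=1,\dots,T_l$ it forms the affine functions
$$g_{l,t,j}(x)=P_{B_{l,t}}\big(\tau_j[x_{l,t}]-a_j^{l-1}\big)(x)+P_{S_l}a_j^{l-1}(x).$$
It draws an independent index $J_{l,t}\sim\pi_l(\mu)$ and moves to
$$x_{l,t+1}=\operatorname{proj}_{\mathcal X}\Big(x_{l,t}-\frac{s_l}{3}\nabla g_{l,t,J_{l,t}}\Big).$$
At the end of the stage it defines, for every $j$,
$$a_j^l=\frac1{T_l}\sum_{t=1}^{T_l}\tau_j[x_{l,t}].$$

**The certificates.** Let $\hat x=T_L^{-1}\sum_tx_{L,t}$. Put $u_j^i(z)=a_j^i(\hat x,z)$ for $0\le i<L$, and $u_j^L(z)=f_j(\hat x,z)$. Define
$$\rho_j=\sum_{i=1}^L\lambda_{L,i}\big(u_j^i-u_j^{i-1}\big)^2,\qquad\hat U_j=P_Sf_j(\hat x)+2P_S\rho_j+s_L.$$

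Let $\omega_l$ be the sequence of indices drawn in stage $l$, and let $\omega=(\omega_1,\dots,\omega_L)$. We write $\mathbb E_\mu$ for expectation over $\omega$, with the sample held fixed. The output is
$$x(\mu)=\mathbb E_\mu\hat x,\qquad U(\mu)=\mathbb E_\mu\hat U.$$

**Theorem 9.** *This algorithm uses $b(T_L+2\sum_{l=1}^LT_l)$ observations. With probability at least $1-\delta$ its output is a $60s_L$-certified front.*

Two observations drive the proof. First, all the objects of a run are functions of the sample and of $\omega$, and $\mu$ enters only through the law of $\omega$. Moreover $a_j^i$ depends only on $\omega_1,\dots,\omega_i$ and on the data of the first $i$ stages.

Second, suppose that each of $a,a'$ is either zero or an average of tangents of $f_j$. Then their slopes have norm at most $1$, and $f_j-a$ and $f_j-a'$ lie in $[0,2]$ on $\mathcal X$. Thus
$$|a-a'|\le2,\qquad(a-a')^2\le2(f_j-a)+2(f_j-a').\tag{5}$$
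Second moments are therefore controlled by the mean residuals
$$D_j^i(x)=F_j(x)-Pa_j^i(x)\ge0.$$

For a given sample, call a function $R$ of $\omega$ a *remainder of order $l$* if $\mathbb E_\mu R\le s_l/32$ for every $\mu\in\Delta$.

**Lemma 10.** *With probability at least $1-\delta$ the following inequalities hold for all $j\le k$, $l\le L$, $x\in\mathcal X$ and $\omega$. Each has its own remainder $R$, which may depend on $j$ and $l$ but not on $x$. The remainders have order $l$ in (6) and (7), and order $L$ in (8) and (9).*
$$\frac1{T_l}\sum_tg_{l,t,j}(x)-Pa_j^l(x)\le2\sum_{i=1}^l\lambda_{l,i}\big(D_j^i+D_j^{i-1}\big)(x)+R,\tag{6}$$
$$\frac1{T_l}\sum_t\big(F_j-g_{l,t,j}\big)(x_{l,t})\le\frac2{T_l}\sum_t\sum_{i=1}^l\lambda_{l,i}\big(D_j^i+D_j^{i-1}\big)(x_{l,t})+R,\tag{7}$$
$$\pm(P-P_S)f_j(\hat x)\le P\rho_j+R,\tag{8}$$
$$P\rho_j\le2P_S\rho_j+R,\qquad P_S\rho_j\le2P\rho_j+R.\tag{9}$$

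**Proof.** Fix $\omega$. By telescoping, the left side of (6) equals
$$\sum_{i<l}(P_{S_l}-P)\big(a_j^i-a_j^{i-1}\big)(x)+\frac1{T_l}\sum_t(P_{B_{l,t}}-P)\big(\tau_j[x_{l,t}]-a_j^{l-1}\big)(x).$$
We call the last average term $l$, and apply Lemma 7 to term $i$ with $\lambda=\lambda_{l,i}$ and $m=m_l$. For $i<l$, the block $S_l$ is independent of the functions $a_j^i$ and $a_j^{i-1}$. For $i=l$, we condition on $S_l$ and the earlier stages, and reveal the batches in order, one observation at a time. The point $x_{l,t}$ is determined before $B_{l,t}$ is revealed.

By (5), the average conditional second moment in term $i$ is at most $2(D_j^i+D_j^{i-1})(x)$. For $i=l$ this uses the definition of $a_j^l$ as an average of tangents. So (6) holds with
$$R=\sum_{i\le l}\Big(\frac5{\sqrt{m_l}}+\frac{\Xi_i}{\lambda_{l,i}m_l}\Big),\qquad\mathbb Ee^{\Xi_i}\le1.$$

The variable $\Xi_i$ constructed in Lemma 7 depends on $\omega$ only through $\omega_1,\dots,\omega_i$. By Lemma 8, outside an event of probability $\delta/K$ we have $\mathbb E_\mu\Xi_i\le H_i$ for all $\mu$. Then (4) shows that $R$ is a remainder of order $l$.

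The left side of (7) equals
$$\frac1{T_l}\sum_t\sum_{i<l}(P-P_{S_l})\big(a_j^i-a_j^{i-1}\big)(x_{l,t})+\frac1{T_l}\sum_t(P-P_{B_{l,t}})\big(f_j-a_j^{l-1}\big)(x_{l,t}).$$
For $i<l$ we use Lemma 7 with the opposite sign and evaluate it at each $x_{l,t}$. These points depend on later indices, but $\Xi_i$ does not, because the lemma is uniform in $x$. For the last term we apply Lemma 7 to the constant functions $(f_j-a_j^{l-1})(x_{l,t},z)$, whose second moments are at most $2D_j^{l-1}(x_{l,t})$. The remainder is bounded as before.

For (8), write $f_j(\hat x)=\sum_{i=1}^L(u_j^i-u_j^{i-1})$. For each sign, apply Lemma 7 on the block $S$ with $\lambda=\lambda_{L,i}$. We use the functions $a_j^i-a_j^{i-1}$ for $i<L$ and the constant functions $u_j^L-u_j^{L-1}$ for $i=L$, and evaluate at $\hat x$. The second moment terms add up to $P\rho_j$, and the remainder is again bounded by Lemma 8 and (4).

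For (9), note that $0\le\rho_j\le1$ by (4) and (5). Hence $Pe^{-\rho_j}\le e^{-P\rho_j/2}$ and $Pe^{\rho_j}\le e^{2P\rho_j}$. The function $\rho_j$ is independent of $S$, so Lemma 8 applies to
$$m_L\big(P\rho_j/2-P_S\rho_j\big)\quad\text{and}\quad m_L\big(P_S\rho_j-2P\rho_j\big).$$
This gives (9) with $\mathbb E_\mu R\le2H_L/m_L=2\lambda_{L,L}^2s_{L-1}\le s_L/32$.

For each $j$ we used Lemma 8 exactly $\sum_{l=1}^L2l+2L+2=(L+1)(L+2)$ times. The total failure probability is at most $\delta$. ∎

Now fix a sample for which Lemma 10 holds, and fix any $\mu$. Put
$$\mathcal E(x)=F_\mu(x)-F_\mu^*,\qquad\bar{\mathcal E}_l=\frac1{T_l}\sum_t\mathcal E(x_{l,t}),\qquad\gamma_l=\sup_{x\in\mathcal X}\big(D_\mu^l(x)-2\mathcal E(x)\big).$$
The number $\gamma_l$ measures how well the minorants fit near the optimum. Evaluating at a minimizer of $F_\mu$ shows that $\gamma_l\ge0$. Also $\gamma_0\le1$.

**Lemma 11.** *For $l=1,\dots,L$ we have $\mathbb E_\mu(\bar{\mathcal E}_l+\gamma_l)\le20s_l$.*

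**Proof.** We first bound
$$W=\sup_{x\in\mathcal X}\frac1{T_l}\sum_t\big(g_{l,t,\mu}(x_{l,t})-g_{l,t,\mu}(x)\big).$$
Let $G_t=\nabla g_{l,t,J_{l,t}}$. Its norm is at most $3$, and its mean given the earlier indices is $\bar G_t=\nabla g_{l,t,\pi_l(\mu)}$. The regret bound for projected gradient descent [22], with step size $\eta=s_l/3$, gives
$$\sum_t\langle G_t,x_{l,t}-x\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|G_t\|^2\le3\sqrt{T_l}\qquad\text{for all }x\in\mathcal X.$$
Furthermore,
$$\sum_t\langle\bar G_t-G_t,x_{l,t}-x\rangle\le\sum_t\langle\bar G_t-G_t,x_{l,t}-x_0\rangle+\Big\|\sum_t(\bar G_t-G_t)\Big\|.$$
The first term on the right has mean zero. The second has mean at most $3\sqrt{T_l}$, by orthogonality of martingale differences. Finally, $\nabla g_{l,t,\mu}$ is a signed sum of at most three averages of vectors $\nabla f_\mu$, so $\|\nabla g_{l,t,\mu}-\bar G_t\|\le3s_l$ by (3). Altogether $\mathbb E_\mu W\le9s_l$.

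Add (6) and (7), and average over $j$ with weights $\mu$. We use the identity
$$\frac1{T_l}\sum_tF_\mu(x_{l,t})-Pa_\mu^l(x)=\bar{\mathcal E}_l-\mathcal E(x)+D_\mu^l(x),$$
the inequality $D_\mu^i\le\gamma_i+2\mathcal E$, and $\sum_i\lambda_{l,i}\le1/32$. For all $x$ this gives
$$\bar{\mathcal E}_l-\mathcal E(x)+D_\mu^l(x)\le W+R'+4\sum_{i\le l}\lambda_{l,i}(\gamma_i+\gamma_{i-1})+\frac{\bar{\mathcal E}_l+\mathcal E(x)}4,$$
where $\mathbb E_\mu R'\le s_l/16$. Rearrange, use $\mathcal E(x)\ge0$, and take the supremum over $x$. Since $4\lambda_{l,l}\le1/8$, we obtain
$$\frac34\big(\bar{\mathcal E}_l+\gamma_l\big)\le W+R'+4\sum_{i<l}\lambda_{l,i}\gamma_i+4\sum_{i\le l}\lambda_{l,i}\gamma_{i-1}.$$

By induction, $\mathbb E_\mu\gamma_i\le20s_i$ for $0\le i<l$. The two sums therefore have total mean at most $160\sum_{i\le l}\lambda_{l,i}s_{i-1}\le5s_l$. The right side has mean less than $15s_l$, which proves the claim. ∎

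**Proof of Theorem 9.** By Jensen's inequality, (8) and (9),
$$F_j(x(\mu))\le\mathbb E_\mu F_j(\hat x)\le\mathbb E_\mu\big[P_Sf_j(\hat x)+2P_S\rho_j\big]+\frac{s_L}{16}\le U_j(\mu).$$
This is the first part of (2). The opposite inequalities in (8) and (9) give
$$U_j(\mu)\le\mathbb E_\mu\big[F_j(\hat x)+5P\rho_j\big]+2s_L.$$

By convexity and Lemma 11, $\mathbb E_\mu\mathcal E(\hat x)\le20s_L$. Hence $\mathbb E_\mu D_\mu^i(\hat x)\le20s_i+40s_L\le60s_i$ for $0\le i\le L$. By (5) and (4),
$$\mathbb E_\mu P\rho_\mu\le2\sum_{i=1}^L\lambda_{L,i}\,\mathbb E_\mu\big(D_\mu^i+D_\mu^{i-1}\big)(\hat x)\le240\sum_{i=1}^L\lambda_{L,i}s_{i-1}\le7.5\,s_L.$$
Therefore $\langle\mu,U(\mu)\rangle\le F_\mu^*+(20+37.5+2)s_L\le F_\mu^*+60s_L$. ∎

It remains to choose the stages. If $T_l=4^l$ for all $l<L$, then $s_{i-1}=2^{1-i}$ for $i\le L$. Subadditivity of the square root and summation of geometric series give
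$$\Gamma\le5L+4\sqrt{\ln(K/\delta)}+4\sum_{l=1}^L\sqrt{s_{l-1}\ln N_l}.\tag{10}$$

**Proof of Theorem 3.** Let $T=\lceil(60/\epsilon)^2\rceil$, and let $L$ be the least integer with $4^L\ge\min\{T,k\ln^2T\}$. Take $T_l=4^l$ for $l<L$, and $T_L=T$. Theorem 9 gives an $\epsilon$-certified front from at most $6bT$ observations, so we only have to bound $\Gamma^2$.

Put $r'=\min\{k,T\}$ and $\kappa'=\sqrt{r'}\ln(2ek/r')$. Then $\kappa'\le C\kappa$. The number $\ln\binom{t+k}{k}$ is at most $t\ln(2ek/t)$ for $t\le k$, and at most $k\ln(2et/k)$ for $t\ge k$. Hence for $1\le t\le T$, with $w=\min\{t/r',r'/t\}$,
$$t^{-1/2}\ln\binom{t+k}{k}\le\kappa'\sqrt w\,\big(1+\ln(1/w)\big)\le4\kappa'w^{1/4}.\tag{11}$$
For $l<L$ we have $s_{l-1}=2s_l$. By (11), the corresponding terms in the last sum of (10) are dominated by two geometric series, with total at most $C\sqrt{\kappa'}$.

For $l=L$ there are two cases. If $T\le k\ln^2T$, then $s_{L-1}\le2/\sqrt T$, and (11) gives $s_{L-1}\ln N_L\le8\kappa'$. Otherwise $r'=k$ and $s_{L-1}\le2/(\sqrt k\ln T)$, while $\ln N_L\le k\ln(T+1)\le2k\ln T$. Then $s_{L-1}\ln N_L\le4\sqrt k\le4\kappa'$.

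Finally, $L\le1+\ln r'+2\ln\ln T$, and both $\ln^2r'$ and $\ln k$ are at most $C\kappa$. Thus
$$\Gamma^2\le C\big(\kappa+\ln(1/\delta)+(\ln\ln(1/\epsilon))^2\big).\qquad∎$$

The passage from weighted sums to other criteria uses convex combinations, as in the theory of approximate convex Pareto sets [8].

**Proof of Corollary 4.** Suppose that (2) holds. Let $\mathcal C$ be the closed convex hull of the pairs $(x(\mu),U(\mu))$. This set is compact and is determined by the sample. Since each $F_j$ is convex and continuous, every $(x,v)\in\mathcal C$ satisfies $F(x)\le v$.

For any $x^*\in\mathcal X$, the minimax theorem and (2) give
$$\min_{(x,v)\in\mathcal C}\max_j\big(v_j-F_j(x^*)\big)=\max_{\mu\in\Delta}\min_{(x,v)\in\mathcal C}\langle\mu,v-F(x^*)\rangle\le\epsilon.$$
So some $(x,v)\in\mathcal C$ has $v\le F(x^*)+\epsilon\mathbf 1$. Let $(x(\phi),v(\phi))$ minimize $\phi(v)$ over $\mathcal C$. Then
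$$\phi(F(x(\phi)))\le\phi(v(\phi))\le\phi(F(x^*)+\epsilon\mathbf 1)\le\phi(F(x^*))+\epsilon.\qquad∎$$

The front of Theorem 3 does not have to be stored. Given $\mu$, one run takes $O(kn/\epsilon^2)$ evaluations of losses and subgradients and $O(1/\epsilon^2)$ projections. Since $\hat x\in\mathcal X$ and $\hat U\in[0,3]^k$, averaging polynomially many runs on the same sample approximates $(x(\mu),U(\mu))$ to accuracy $\epsilon$ with high probability. We make no claim of efficiency for minimizing a non-convex criterion over $\mathcal C$.

## 4 Lower bounds: certification versus estimation

All our lower bounds use one construction. We begin with a bound for recovering many signs at once.

**Lemma 12.** *Let $\sigma$ be uniform on $\{-1,1\}^N$, let $0<\alpha\le1/2$, and let $0<p\le1$. Given $\sigma$, each of $n$ independent observations is blank with probability $1-p$. Otherwise it is a vector $\zeta$ of independent signs with mean $\alpha\sigma$. If $\sigma$ can be recovered with probability at least $1-\delta$, then*
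$$n\ge\frac{\ln(N/(16\delta))}{4p\alpha^2}.$$

**Proof.** Condition on the positions of the $M$ observations which are not blank. The coordinates are then independent testing problems. By Le Cam's inequality $\int\min\{dQ,dQ'\}\ge\frac12(\int\sqrt{dQ\,dQ'})^2$ (see [20]), each has Bayes error at least
$$\tfrac14(1-\alpha^2)^M\ge\tfrac14e^{-2M\alpha^2}.$$
The posterior is a product measure, so the probability of exact recovery is at most $\exp(-\frac N4e^{-2M\alpha^2})$. Since $M\le2np$ with probability at least $1/2$, we get
$$\frac N4e^{-4np\alpha^2}\le-\ln(1-2\delta)\le4\delta.\qquad∎$$

Let $k\ge65$, and put
$$t=\Big\lfloor\min\Big\{\frac{k-1}{64},\frac1{(400\epsilon)^2}\Big\}\Big\rfloor,\qquad q=\Big\lfloor\frac{k-1}t\Big\rfloor,\qquad s=t^{-1/2}.$$
Then $t\ge1$, $cr\le t\le r$, $s\ge400\epsilon$ and $q\ge\max\{64,k/(4r)\}$.

Take $t$ disjoint groups of $q$ indices in $\{1,\dots,k-1\}$, and consider the $q^t$ sets which contain one index from each group. Any one of them shares more than $t/2$ indices with at most $2^tq^{t/2}$ of these sets. Greedy selection therefore gives a family $\Theta$ of
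$$N\ge(\sqrt q/2)^t\ge q^{t/3}\ge4$$
sets whose pairwise intersections have size at most $t/2$. Since $q^2\ge ek/r$,
$$\ln N\ge c\,r\ln(ek/r),\qquad s\ln N\ge c\kappa.\tag{12}$$

For $\theta\in\Theta$ let $\mu_\theta$ be uniform on $\theta$, and let $v_\theta=\mu_\theta/s$. These are unit vectors with pairwise inner products at most $1/2$. Following [9], we take a maximum over this family. For $u$ in the unit ball of $\mathbb R^k$, $y\in[-1,1]$ and $\zeta\in\{-1,1\}^\Theta$, define
$$G(u,y;\zeta)=\max_{\theta\in\Theta}\Big(\langle v_\theta,u\rangle+\frac{\zeta_\theta y}8\Big).$$
If $\langle v_\theta,u\rangle\ge49/50$, then $\|u-v_\theta\|\le1/5$, so $\langle v_{\theta'},u\rangle\le7/10$ for all $\theta'\ne\theta$. Consequently
$$G(u,y;\zeta)=\langle v_\theta,u\rangle+\frac{\zeta_\theta y}8\qquad\text{whenever }\langle v_\theta,u\rangle\ge\frac{49}{50}.\tag{13}$$

The losses below are convex, bounded in absolute value by $17/8$, and $17/8$-Lipschitz on a domain of diameter less than $3$. Replacing $f(x)$ by $(f(3x)+4)/8$ brings them into our setting. We may therefore work with the unscaled losses and accuracy $8\epsilon$.

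**Proof of Theorem 5.** (i) Let an observation be as in Lemma 12, with $p=s$ and $\alpha=65\epsilon/s\le1/2$. Put $f_j=-u_j$ for a blank observation, and $f_j=-u_j+G(u,y;\zeta)$ otherwise. Then
$$F_{\mu_\theta}(u,y)=-s\langle v_\theta,u\rangle+s\,\mathbb EG(u,y;\zeta)\ge\frac{s\,y\,\mathbb E\zeta_\theta}8,\tag{14}$$
with equality at $u=v_\theta$ by (13). Since $\mathbb E\zeta_\theta=\alpha\sigma_\theta$, the minimum is $-s\alpha/8<-8\epsilon$. Every $8\epsilon$-minimizer therefore has $\sigma_\theta y<0$.

An algorithm achieving (1) thus recovers all of $\sigma$. Lemma 12 gives
$$n\ge\frac{c\,s\ln(N/(16\delta))}{\epsilon^2},$$
which is at least $c\kappa/\epsilon^2$ by (12).

For any $k\ge1$, the same argument with $t=s=1$ and $\Theta=\{\{1\}\}$ gives $n\ge c\ln(1/\delta)/\epsilon^2$. As $\kappa$ is bounded for $k\le64$, the two bounds prove (i).

(ii) Let $\phi(v)=\min_{\theta\in\Theta}\langle\mu_\theta,v\rangle$. We keep the losses, $p$ and $\alpha$, but fix $y=1$. Now one unknown coordinate $\zeta_{\theta^*}$ has mean $-\alpha$, and the other signs have mean zero. By (14), the minimum of $\phi\circ F$ is $-s\alpha/8<-8\epsilon$.

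The equality in (14) shows that $\phi(F(u))=F_{\mu_{\hat\theta}}(u)$, where $\hat\theta$ maximizes $\langle v_\theta,u\rangle$. This value is nonnegative unless $\hat\theta=\theta^*$. An $8\epsilon$-minimizer therefore identifies $\theta^*$.

The law of one observation has Kullback–Leibler divergence at most $s\alpha^2$ from the law in which all signs are unbiased. For uniform $\theta^*$, Fano's inequality gives
$$(1-\delta)\ln N\le ns\alpha^2+\ln2.$$
Since $N\ge4$, the claim follows from (12). ∎

For Theorem 6 we move the noise into a loss which receives no weight from any $\mu_\theta$. It can then be present in every observation.

**Proof of Theorem 6.** Let an observation be as in Lemma 12, with $p=1$ and $\alpha=65\epsilon$. Put $f_j=-u_j$ for $j<k$, and $f_k=G(u,1;\zeta)$.

Here $F_{\mu_\theta}(u)=-s\langle v_\theta,u\rangle$. An $8\epsilon$-minimizer satisfies $\langle v_\theta,u\rangle\ge1-8\epsilon/s\ge49/50$. By (13),
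$$F_k(u)=\langle v_\theta,u\rangle+\frac{\alpha\sigma_\theta}8.$$
Since $u$ is known and $\alpha/8>8\epsilon$, an estimate of $F_k(u)$ within $8\epsilon$ reveals $\sigma_\theta$. Lemma 12 and (12) give $n\ge c\,r\ln(ek/r)/\epsilon^2$. ∎

This example shows why the certificates must be allowed to be loose in some coordinates. With fewer observations, $F_k$ cannot be estimated accurately near all the points $v_\theta$. A certified front only has to bound it from above, and the slack in $U_k$ does not affect $\langle\mu_\theta,U\rangle$.

## 5 Application to stochastic dominance

Theorem 9 improves when the losses are related to each other. As an illustration, let $\ell$ be one loss satisfying our assumptions, and consider its profile
$$\Pi_x(\eta)=\mathbb E\big(\ell(x,Z)-\eta\big)_+,\qquad\eta\in[0,1).$$
The relation $\Pi_x\le\Pi_{x'}$ is second-order stochastic dominance for losses. Learning under this order is studied in [4, 7], and Leqi et al. [13] treat many risk functionals at once through uniform convergence. The set of undominated profiles is the Pareto front of a continuum of convex losses, so our result applies without uniform convergence.

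**Corollary 13.** *With $O\big((\ln^3(1/\epsilon)+\ln(1/\delta))/\epsilon^2\big)$ observations one can find, with probability at least $1-\delta$, a $2\epsilon$-minimizer of $x\mapsto\Phi(\Pi_x)$ simultaneously for all functionals $\Phi$ on bounded functions which are nondecreasing and $1$-Lipschitz in the uniform norm.*

**Proof.** Let $k=\lceil1/\epsilon\rceil$, $\eta_j=(j-1)/k$ and $f_j=(\ell-\eta_j)_+$. With the subgradients $\nabla f_j=\mathbf 1\{\ell>\eta_j\}\nabla\ell$ we have
$$\nabla f_\mu=\Big(\sum_{j:\,\eta_j<\ell}\mu_j\Big)\nabla\ell.$$
Take $L=\lceil\log_2(60/\epsilon)\rceil$ and $T_l=4^l$ for all $l\le L$. Let $\pi_l$ round the cumulative sums of $\mu$ down to multiples of $2^{-l}$. Then (3) holds, and $\pi_l$ takes at most $N_l=k^{2^l}$ values. Thus $s_{l-1}\ln N_l=2\ln k$, and (10) gives
$$\Gamma^2\le C\big(\ln^3(1/\epsilon)+\ln(1/\delta)\big).$$
Theorem 9 now provides an $\epsilon$-certified front with the stated sample size.

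Define $\phi(v)$ as the value of $\Phi$ at the step function equal to $v_j$ on $[\eta_j,\eta_j+1/k)$. This is a criterion. Since $\Pi_x$ is nonincreasing and $1$-Lipschitz,
$$\Phi(\Pi_x)\le\phi(F(x))\le\Phi(\Pi_x)+\epsilon.$$
The argument of Corollary 4 completes the proof. ∎

## 6 Conclusion

In high dimension, and for $k\le\epsilon^{-2}$, learning all trade-offs between $k$ convex Lipschitz losses costs essentially $\sqrt k$ times as many observations as learning one weighted sum. Estimating all risks of the learned models costs at least $k$ times as many. The smaller rate is attained by one-sided confidence bounds whose widths are measured from the data, separately for each loss.

Several questions remain. We do not know whether the term $(\ln\ln(1/\epsilon))^2$ can be removed when $k$ and $\delta$ are constant. We also do not know whether a simpler method, such as regularized empirical risk minimization applied to each weight vector, attains the optimal rate. Finally, our lower bounds use non-smooth losses, and the sample complexity under smoothness or strong convexity is left open.
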